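# The Local Poincaré Inequality on Random Geometric Graphs of High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the local Poincaré inequality on an unweighted $\varepsilon$-neighborhood graph depends on the dimension $k$ of the submanifold from which the vertices are sampled. The known constant grows faster than exponentially in $k$. We show that the optimal constant for a shortest-path ball of radius $r$ has order $1+r^2/k$ when the energy is taken on a ball twice as large. Any smaller dilation factor forces exponential growth at $r=1$. We then let $k$ grow with the sample size. For every sufficiently large dilation factor, we find the exact exponential growth rate of the degrees at which the dimension-free inequality sets in.

## 1 Introduction

Graph-based methods in data analysis avoid the curse of the ambient dimension by assuming that the data lie on a submanifold. Its dimension $k$ is then usually treated as a constant, although it need not be small.

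Göbel and Blanchard [GB19] proved that random $\varepsilon$-graphs on a submanifold satisfy volume doubling and a local Poincaré inequality (LPI), the two standard inputs for heat kernel bounds. Their proof of the LPI uses the Hamming paths of [vLRH14]. It enlarges the ball by a factor $\lambda>5$ and gives a constant $\hat Cr^2$, where $\hat C$ grows like $k^{3k/2}$ up to exponential factors. Later Poincaré and Sobolev inequalities for these graphs [RR24, GLV25, MvG26] also concern a fixed dimension. In growing dimension, the closest work we know is [LMSY22], which proves expansion of random geometric graphs on spheres and of their vertex links.

The doubling constant has to be exponential in $k$. We ask whether the LPI also suffers from the intrinsic dimension. Its constant does not: for $\lambda\ge2$ it has order $1+r^2/k$, and so improves with $k$. The cost appears in the degrees, which must be exponential in $k$, with a rate that depends on $\lambda$. We compute this rate exactly for all large $\lambda$.

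The first result comes from using a Hardy inequality to improve a rough Poincaré inequality. See [Car97] for Hardy inequalities on manifolds, [KPP18] for the supersolution method on graphs, and [BIK14] for the passage between graph and manifold. The second result combines canonical paths [DS91] with extension counts in the spirit of [Spe90]. It reflects the locally tree-like structure of high-dimensional geometric graphs [Pen96]. Similar determinant calculations for point configurations appear in lattice sieving [HK17].

Section 2 states the results, and Section 3 collects geometric and counting estimates. Sections 4 and 5 prove the two theorems.

## 2 Main results

### 2.1 Setting and notation

We measure all lengths in units of $\varepsilon$, so that $\varepsilon=1$. We write $\mathsf v$ for $k$-dimensional volume divided by the volume $\omega_k$ of the unit ball of $\mathbb R^k$.

**Assumptions.**

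- **A1** $\mathcal M\subset\mathbb R^K$ is a smooth compact connected $k$-dimensional submanifold without boundary. Its reach, in units of $\varepsilon$, is $\tau$.
- **A2** The probability measure $\mu$ has a density $p$ with respect to $\mathsf v$, and $\sup p\le w\inf p$.
- **A3** The vertex set $V=\{X_1,\dots,X_n\}$ is an i.i.d. sample from $\mu$, and $y\sim z$ if $0<|y-z|\le1$.

The Ahlfors condition of [GB19] implies A2 with $w=c_u/c_l$. Put $d=n/\mathsf v(\mathcal M)$. Then $d/w\le np\le wd$, and $d$ is the order of the degrees.

Let $B(x,R)=\{y\in\mathcal M:|y-x|\le R\}$ and $V(x,R)=V\cap B(x,R)$. Let $B_{SP}(x,r)$ be the closed shortest-path ball. For $A\subseteq V$ put
$$\mathcal E_A(f)=\sum_{y,z\in A,\ y\sim z}(f(y)-f(z))^2,\qquad \operatorname{Var}_A(f)=\min_t\sum_{y\in A}(f(y)-t)^2 .$$

**Definition 2.1 (LPI constant).** $\kappa_\lambda(x,r)$ is the least $\kappa$ such that, for all $f:V\to\mathbb R$,
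$$\min_t\sum_{y\in B_{SP}(x,r)}\deg(y)(f(y)-t)^2\le\kappa\,\mathcal E_{B_{SP}(x,\lambda r)}(f).$$

The LPI of [GB19] is the bound $\kappa_\lambda(x,r)\le\hat Cr^2$. Note that $\kappa_\lambda$ is nonincreasing in $\lambda$.

### 2.2 Asymptotics

We consider two regimes. In both, "with high probability" (w.h.p.) means with probability tending to one.

**(S)** The manifold and the measure are fixed before rescaling, $\varepsilon\to0$ and $n\varepsilon^k/\ln n\to\infty$. Thus $\tau\to\infty$ and $d/\ln n\to\infty$. These are the standard asymptotics of [GB19].

**(H)** The dimension $k$ tends to infinity, $w$ is fixed, all other data may depend on $k$, and
$$k/\tau^2\to0,\qquad \ln n=o(k^2),\qquad d^{2/k}\to D\in(1,\infty).$$
Unit spheres with $\varepsilon=1/k$ give examples for every $D$.

### 2.3 Statements

Below, $c_0>0$ and $\lambda_0$ are absolute constants.

**Theorem 2.2 (optimal LPI constant).** *Assume A1–A3 and (S). There is $C$, depending only on $w$, such that w.h.p. the following hold for all $x\in V$.*

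*i) For all $\lambda\ge2$ and $1\le r\le c_0\tau$,*
$$C^{-1}\Big(1+\frac{r^2}k\Big)\le\kappa_\lambda(x,r)\le C\Big(1+\frac{r^2}k\Big).$$

*ii) For $1\le\lambda<2$, we have $\kappa_\lambda(x,1)\ge C^{-1}(4/3)^{k/2}$.*

**Theorem 2.3 (degree threshold).** *Assume A1–A3 and (H). Fix $\lambda\ge\lambda_0$, and put*
$$L=2\lfloor\lambda\rfloor-1,\qquad D_\lambda=\frac{L(L-1)}{L^2-2}\,L^{1/(L-1)} .$$

*i) If $D>D_\lambda$, then w.h.p. $\kappa_\lambda(x,r)\le C(w,\lambda)(1+r^2/k)$ for all $x\in V$ and $1\le r\le c_0\tau$.*

*ii) If $D<D_\lambda$, then there is $c>0$ such that w.h.p. $\kappa_\lambda(X_1,1)\ge e^{ck}$.*

### 2.4 Interpretation of the threshold

The ends of a typical two-edge path $x\sim a\sim b$ are at distance about $\sqrt2$. At $D=D_\lambda$, such a path begins to lie on a cycle of length $2\lfloor\lambda\rfloor+1$, and this cycle fits inside $B_{SP}(x,\lambda)$.

Since
$$\ln D_\lambda\sim\frac{\ln\lambda}{2\lambda}\qquad(\lambda\to\infty),\tag{1}$$
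every exponential growth rate of the degrees suffices for some dilation factor, but no factor works for all rates. For $d=e^{\vartheta k}$, the least factor giving a dimension-free LPI is asymptotic to $\ln(1/\vartheta)/(4\vartheta)$ as $\vartheta\downarrow0$.

We have not optimized $c_0$ or $\lambda_0$, and our proof gives a very large $\lambda_0$. We do not determine the threshold for small $\lambda$.

## 3 Preliminaries: On charts and counting points

We assume throughout that $k/\tau^2$ is below a small absolute constant. Constants $c,C$ are absolute in Sections 3.1, 4.1 and 4.2, and in conditions of the form $R\le c\tau$. Elsewhere they may depend on $w$, and in Section 5 on $\lambda$. Exponential rates under (H) may also depend on $D$. It suffices to treat integer radii $r$.

### 3.1 Charts

For $y,z\in\mathcal M$, the component of $z-y$ normal to $T_y\mathcal M$ has length at most $|z-y|^2/(2\tau)$ [Fed59, Theorem 4.18]. The angle between $T_y\mathcal M$ and $T_z\mathcal M$ is at most $C|y-z|/\tau$ [BLW19].

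Let $\pi_xy$ be the orthogonal projection of $y-x$ to $T_x\mathcal M$. Let $R\le c\tau$ and $\gamma=CR^2/\tau^2\le10^{-3}$. The two facts above show that $\pi_x$ multiplies distances in $B(x,R)$ by a factor in $[1-\gamma,1]$, and hence volumes by a factor in $[(1-\gamma)^k,1]$. Since $\pi_x$ is open there, its image contains the ball of radius $(1-\gamma)R$. In particular,
$$(1-\gamma)^kR^k\le\mathsf v(B(x,R))\le(1-\gamma)^{-k}R^k.\tag{2}$$
Lifting a segment joins $x$ to any point of $B(x,R)$ by a curve of length at most $1.002R$. Under (H), (2) gives $n\ge(c\tau)^k$, so $\tau=e^{o(k)}$.

A coordinate $\Theta$ of a uniform point on the unit sphere of $\mathbb R^k$ satisfies
$$\mathbf Ee^{s\Theta}\le e^{s^2/(2k)},\qquad \mathbf Ee^{b\Theta^2}\le(1-2b/k)^{-1/2}\le e^{2b/k}\quad(0\le b\le k/4).\tag{3}$$
The cap $\{u_1\ge t\}$ of the unit ball has $\mathsf v$-measure at most $e^{-kt^2/2}$.

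Given a center $x$, call $z\in B(y,1)$ an *outward step from $y$* if $\langle z-y,z-x\rangle\ge\frac12$ and $|z-x|^2\le|y-x|^2+\frac32$.

**Lemma 3.1 (outward steps).** *Let $1\le R\le R_0$ and $k\ge k_0(R_0)$. The outward steps from any $y\in B(x,R)$ have measure at least $\frac12$. For any $z$, the points $y\in B(x,R)$ from which $z$ is an outward step have measure at most $e^{-k/(12(R+1)^2)}$.*

*Proof.* For $z$ uniform in $B(y,1)$, we have $|z-y|\to1$ and $\langle z-y,y-x\rangle\to0$ in probability as $k\to\infty$, uniformly in $y$. This gives the first claim. For the second, $|z-x|\le R+1$, so $\pi_zy$ lies in a cap with $t=\frac1{2R+2}-\frac1{2\tau}$. ∎

### 3.2 Counting points and configurations

Consider a set of measure $v$ determined by at most two sample points. By Chernoff's bound, with probability at least $1-n^{-10}$ it contains
$$\text{between}\quad dv/C-C\ln n\quad\text{and}\quad C(dv+\ln n)\quad\text{vertices}.\tag{4}$$
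We use this with union bounds. In particular, w.h.p. all degrees are comparable to $d$. Upper bounds on $\kappa_\lambda(x,r)$ therefore follow from bounds on $d\operatorname{Var}_A$ for any $A\supseteq B_{SP}(x,r)$.

Let $\rho$ be the measure $d\cdot\mathsf v$. For $\psi:\mathcal M^q\to[0,\infty)$ and $S\subseteq\{1,\dots,q\}$, put
$$\|\psi\|_S=\sup_{u_S}\int\psi(u)\prod_{i\notin S}\rho(\mathrm du_i).$$
Let $Z$ be the sum of $\psi$ over all $q$-tuples of distinct vertices.

**Lemma 3.2 (extension counts).** *Assume (H) and fix $q$. Put $M=\max_{S\ne\emptyset}\|\psi\|_S$. Each of the following holds with probability at least $1-e^{-ck^2}$, with constants depending on $q$ and $w$.*

*i) $Z\le C\|\psi\|_\emptyset+Ck^{2q}M$.*

*ii) If $\frac12\le\|\psi\|_\emptyset\le2$ and $k^{2q}M\to0$, then $Z\ge c$.*

*Proof.* Put $t=k^2$. Expand $\mathbf EZ^t$ and sum over the last tuple. If $S$ is the set of its positions that repeat earlier indices, these can be filled in at most $(qt)^{|S|}$ ways. Summing and integrating over its other positions gives at most $w^q\|\psi\|_S$. By induction,
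$$\mathbf EZ^t\le\Big(w^q\sum_S(qt)^{|S|}\|\psi\|_S\Big)^t,$$
and Markov's inequality gives i).

For ii) we use Hoeffding's averaging argument [Hoe63]. Take $t$ disjoint blocks of $\lfloor n/t\rfloor$ sample points. Let $Z_j$ be the sum over tuples in block $j$, rescaled to have mean $\mathbf EZ\asymp1$. Only overlapping tuples contribute to its variance, which is at most $Ct^qM\to0$. Now $Z$ is the average of $t^{-1}\sum_jZ_j$ over all permutations of the sample. Jensen's inequality gives
$$\mathbf Ee^{-tZ}\le(\mathbf Ee^{-Z_1})^t=e^{-t(\mathbf EZ-o(1))}.$$
Hence $\mathbf P(Z\le\mathbf EZ/2)\le e^{-ct}$. ∎

We apply the lemma after conditioning on boundedly many vertices. Since $\ln n=o(k^2)$, its conclusions hold simultaneously for all choices of these vertices.

## 4 The optimal Poincaré constant

Fix $x\in\mathcal M$. For a finite measure $\nu$ and a bounded function $g$, put
$$\mathcal D^\nu_R(g)=\iint_{y,z\in B(x,R),\ |y-z|\le1}(g(y)-g(z))^2\,\nu(\mathrm dy)\,\nu(\mathrm dz).$$

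### 4.1 A rough inequality and a Hardy inequality

**Lemma 4.1 (rough inequality).** *For $1\le R\le c\tau$,*
$$\min_t\int_{B(x,R)}(g-t)^2\,\mathrm d\mathsf v\le Ck^3R^2e^{CkR^2/\tau^2}\,\mathcal D^{\mathsf v}_{1.01\sqrt{R^2+1}}(g).$$

*Proof.* First work in $\mathbb R^k$, and let $B'$ be the ball of radius $\sqrt{R^2+1}$. For $|y|\le R$, let $G(y)$ be the average of $g$ over $B'$ with weight $(1-|z-y|^2)_+$. The half-ball $\{|z-y|\le1,\ \langle z-y,y\rangle\le0\}$ lies in $B'$, so the total weight is at least $1/(k+2)$. Put
$$e(y)=\int_{B'\cap B(y,1)}(g(z)-g(y))^2\,\mathsf v(\mathrm dz).$$
Jensen's inequality and differentiation give
$$|G-g|^2\le(k+2)e,\qquad|\nabla G|\le2(k+2)(\sqrt e+|G-g|).$$
On the ball of radius $R$ we have $\min_t\int(G-t)^2\le R^2\int|\nabla G|^2$ [PW60]. This proves the flat inequality. On $\mathcal M$, apply it in the chart $\pi_x$ with step length $1-\gamma$. ∎

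For $k\ge256$ and $R\ge4$, define
$$\beta=k/64,\qquad Q(y)=R^2+|y-x|^2,\qquad h(y)=\big(2R^2/Q(y)\big)^\beta .$$
The function $\ln h$ is $\beta/R$-Lipschitz, and $h\ge1$ on $B(x,R)$.

**Lemma 4.2 (drift).** *There is an absolute $c_1>0$ such that, if $R,|y-x|\le c\tau$,*
$$\int_{B(y,1)}\Big(1-\frac{h(z)}{h(y)}\Big)\mathsf v(\mathrm dz)\ge2c_1\min\{1,k/Q(y)\}.$$

*Proof.* Write $Q=Q(y)$, $U=\pi_yz$ and $\xi=\langle U,y-x\rangle$. The bound on normal components gives $Q(z)-Q=A+2\xi$ with $\frac12|U|^2\le A\le\frac32$. The quotient $u=(A+2\xi)/Q$ satisfies $|u|\le\frac12$, so $\ln(1+u)\ge u-u^2$. Since $Q\ge16$,
$$\frac{h(z)}{h(y)}\le\exp\Big(-\frac{\beta|U|^2}{4Q}-\frac{2\beta\xi}Q+\frac{8\beta\xi^2}{Q^2}\Big).$$
Average over the sphere $|U|=t\le1$. By Cauchy–Schwarz, (3) and $|y-x|^2\le Q$, the result is at most
$$\exp\Big(\frac{\beta t^2}Q\Big(-\frac14+\frac{4\beta}k+\frac{16}k\Big)\Big)\le\exp\Big(-\frac{\beta t^2}{8Q}\Big).$$
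The average over the flat unit ball is therefore at most $1-c'\min\{1,k/Q\}$, with $c'$ absolute. Passing to $B(y,1)$ causes an error $O(k/\tau^2)$. It is absorbed because both $k/\tau^2$ and $Q/\tau^2$ are small. ∎

**Lemma 4.3 (Hardy inequality).** *Let $\Lambda\ge5/4$ and $\eta=(2/(1+\Lambda^2))^\beta$. Suppose that, for $\nu$-almost all $y\in B(x,\Lambda R+1)$,*
$$\nu(B(y,1))\le2,\qquad\int_{B(y,1)}\Big(1-\frac{h(z)}{h(y)}\Big)\nu(\mathrm dz)\ge c_1\min\{1,k/Q(y)\}.\tag{5}$$
*Then*
$$\int_{B(x,R)}g^2\,\mathrm d\nu\le C\Big(1+\frac{R^2}k\Big)\Big(\mathcal D^\nu_{\Lambda R+1}(g)+\eta(e^{\beta/R}-1)^2\int_{B(x,\Lambda R+1)}g^2\,\mathrm d\nu\Big).$$

*Proof.* Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\eta^{-1}\mathbf 1_{[\eta,2\eta]}$. Put $\varphi=1+\Phi(h)$, so that $\varphi=1$ outside $B(x,\Lambda R)$. Integrating the elementary inequality
$$(\varphi(y)-\varphi(z))\Big(\frac{g(y)^2}{\varphi(y)}-\frac{g(z)^2}{\varphi(z)}\Big)\le(g(y)-g(z))^2$$
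gives
$$2\int_{B(x,\Lambda R+1)}\frac{g(y)^2}{\varphi(y)}\int_{B(y,1)}(\varphi(y)-\varphi(z))\,\nu(\mathrm dz)\,\nu(\mathrm dy)\le\mathcal D^\nu_{\Lambda R+1}(g).$$
The first-order Taylor remainder of $\Phi$ vanishes unless $\min\{h(y),h(z)\}\le2\eta$. In that case $|h(y)-h(z)|\le2\eta(e^{\beta/R}-1)$. Thus
$$\varphi(y)-\varphi(z)\ge\Phi'(h(y))(h(y)-h(z))-2\eta(e^{\beta/R}-1)^2 .$$
By (5), the first term has a nonnegative integral in $z$. On $B(x,R)$ we have $h\ge1\ge2\eta$, so $\Phi'(h)=1$ and $\varphi\le2h$. There also $Q\le2R^2$, and (5) gives the claim. ∎

### 4.2 The inequality on the manifold

**Proposition 4.4.** *For $1\le R\le c\tau$,*
$$\min_t\int_{B(x,R)}(g-t)^2\,\mathrm d\mathsf v\le C(1+R^2/k)\,\mathcal D^{\mathsf v}_{1.9R}(g).$$

*Proof.* If $k$ is below an absolute constant, Lemma 4.1 suffices. Assume that $k$ is large.

Let $R\le20$. Integrate $(g(y)-t)^2\le2(g(y)-g(z))^2+2(g(z)-t)^2$ over $y\in B(x,R)$ and the outward steps $z$ from $y$. Lemma 3.1 gives
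$$\int_{B(x,R)}(g-t)^2\,\mathrm d\mathsf v\le4\mathcal D^{\mathsf v}_{1.9R}(g)+4e^{-ck}\int_{B(x,\sqrt{R^2+3/2})}(g-t)^2\,\mathrm d\mathsf v .$$
Choose $t$ by Lemma 4.1 on the last ball. The factor $e^{-ck}$ absorbs $k^3$, and $1.01\sqrt{R^2+5/2}\le1.9R$.

Let $R>20$. Apply Lemmas 4.2 and 4.3 to $g-t$, with $\nu=\mathsf v$ and $\Lambda=5/4$. Here $\eta\le e^{-\beta/5}$, so
$$\eta(e^{\beta/R}-1)^2\le k^2R^{-2}e^{-\beta/10}.$$
Choose $t$ by Lemma 4.1 on $B(x,5R/4+1)$. For $c$ small, its constant is at most $Ck^3R^2e^{\beta/20}$. The product of these two factors is bounded. ∎

### 4.3 Proof of Theorem 2.2

Put $\delta=1/(1000k)$, and take the Voronoi cells of a maximal $\delta/2$-separated subset of $\mathcal M$. Their measures are bounded below independently of $n$. By (4), w.h.p. a cell of measure $v$ contains a number of vertices comparable to $dv$. Dividing each cell equally among its vertices gives a map $T:\mathcal M\to V$ with
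$$|Ty-y|\le\delta,\qquad\mathsf v(T^{-1}\{z\})\asymp1/d\quad(z\in V).\tag{6}$$
Cutting the curves of Section 3.1 into pieces of length at most $1-2\delta$ shows that
$$V(x,R)\subseteq B_{SP}(x,\lceil1.01R\rceil)\qquad(x\in V,\ R\le c\tau).\tag{7}$$

*Upper bound in i).* Apply Proposition 4.4 to $f\circ T$ on $B(x,r+\delta)$, taking $1-2\delta$ as the unit of length. This changes $\mathsf v$ by a bounded factor. By (6),
$$d\operatorname{Var}_{V(x,r)}(f)\le C(1+r^2/k)\,\mathcal E_{V(x,1.91r)}(f).$$
Now $B_{SP}(x,r)\subseteq V(x,r)$, and $V(x,1.91r)\subseteq B_{SP}(x,2r)$ by (7).

*Lower bound in i).* The indicator of $x$ gives $\kappa_\lambda(x,r)\ge c$. So assume $r\ge16\sqrt k$, and put $R=r/8$ and $R_i=R(1+i/k)$. By (2) and (6), $|V(x,2R)|\le C3^k|V(x,R)|$. Hence some $0\le i<k$ satisfies $|V(x,R_{i+1})|\le C|V(x,R_i)|$.

Let $f$ equal $1$ on $V(x,R_i)$, equal $0$ outside $V(x,R_{i+1})$, and be linear in $|y-x|$ in between. By (2), (6) and (7), the set $V(x,4R)\setminus V(x,2R)$ lies in $B_{SP}(x,r)$ and has at least $c|V(x,2R)|$ elements. The left side of the LPI is therefore at least $cd|V(x,R_i)|$.

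Every edge with nonzero energy has an endpoint $y\in V(x,R_{i+1})$ with $|y-x|\ge R-1$. Put $e=(y-x)/|y-x|$. By (6) and the chart at $y$,
$$\sum_{z\sim y}(f(z)-f(y))^2\le\frac{k^2}{R^2}\sum_{z\sim y}\Big(|\langle z-y,e\rangle|+\frac1{R-1}\Big)^2\le C\frac{k^2}{R^2}\cdot\frac dk .$$
Thus $\mathcal E_V(f)\le Cd|V(x,R_i)|\,k/r^2$, as required.

*Proof of ii).* By (6), $x$ has a neighbor $y$ with $|y-x|\ge1-2\delta$. The set $B(x,1+\delta)\cap B(y,1+\delta)$ lies in a Euclidean ball of squared radius $\frac34+O(1/k)$. So $y$ has at most $Cd(3/4)^{k/2}$ neighbors in $B_{SP}(x,\lambda)=V(x,1)$. Test the LPI with the indicator of $y$. ∎

## 5 The degree threshold

We now assume (H). Put $m=\lfloor\lambda\rfloor$, and suppose that $m$ exceeds a sufficiently large absolute constant. Sections 5.1–5.4 prove Theorem 2.3 i), and Section 5.5 proves part ii).

### 5.1 Gaussian templates

A *template* is a nondegenerate centered Gaussian vector $(\xi_i)_{i\in I}$ of real variables, together with a set $I_0\subset I$ of *roots*. Its covariance $\Sigma$ does not depend on $k$. For $S\subseteq I$ put
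$$H(S)=|S|\ln D+\ln\det\Sigma_S .$$
For $i\notin I_0$, write $\xi_i=\sum_{j\in I_0}\gamma_{ij}\xi_j+\xi_i^\perp$, where $\xi^\perp$ is independent of the roots and has covariance $\Sigma^\perp$. For $u\in(\mathbb R^k)^I$, define $u^\perp$ by the same linear relations.

Fix a small $\delta>0$. The roots of $u$ are *admissible* if their Gram matrix is at most $\Sigma_{I_0}+\delta\,\mathrm{Id}$ as a quadratic form. The configuration $u$ is *typical* if, in addition,
$$|\langle u_i^\perp,u_j^\perp\rangle-\Sigma_{ij}^\perp|\le\delta,\qquad|\langle u_i^\perp,u_l\rangle|\le\delta\qquad(i,j\notin I_0,\ l\in I_0).$$
Consider the law of $u^\perp$ whose $k$ coordinate vectors are independent and $N(0,\Sigma^\perp/k)$. Let $\psi(u)$ be its density with respect to $\rho^{\otimes(I\setminus I_0)}$, multiplied by the indicator that $u$ is typical.

**Lemma 5.1.** *For large $k$ the following hold.*

*a) For fixed coefficients $a_i$ and typical $u$, $|\sum a_iu_i|^2\le\mathbf E(\sum a_i\xi_i)^2+O(\delta)$.*

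*b) The integral of $\psi$ over the non-root variables tends to $1$, uniformly in admissible roots.*

*c) For $S\subseteq I$, $\|\psi\|_S\le\exp\big(\frac k2(H(I_0)-H(S)+O(\delta))\big)$.*

*Proof.* Part a) follows by expanding the square, and b) is the law of large numbers.

For c), first integrate the non-root variables outside $S$. The result vanishes unless the remaining variables extend to a typical configuration, and it is at most the marginal Gaussian density. Since $\omega_k=(2\pi e/k)^{k/2}e^{o(k)}$, at such points this density is
$$\exp\Big(-\frac k2\big(H(S\cup I_0)-H(I_0)+O(\delta)\big)\Big).$$
Next add the roots outside $S$ one at a time. Given the variables in the current set $S'$, apply a) to the residual of the next root $\xi_i$ after regression on $\xi_{S'}$. It confines $u_i$ to a ball of squared radius $\det\Sigma_{S'\cup\{i\}}/\det\Sigma_{S'}+O(\delta)$. The product of the $\rho$-measures of these balls is $\exp(\frac k2(H(S\cup I_0)-H(S)+O(\delta)))$. Multiply the two bounds. ∎

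Typical configurations are bounded, so we may transfer $\psi$ to $\mathcal M$ by a chart. This changes integrals by a factor $1+o(1)$ and lengths by a factor $1+o(1/k)$.

We will also use the following fact. For a random walk bridge with $N$ standard Gaussian steps, the covariance determinant at $s$ interior times is
$$\frac{\text{product of the }s+1\text{ gaps}}N\ \ge\ 1-\frac sN.\tag{8}$$

### 5.2 Sets of bounded diameter

**Lemma 5.2.** *Fix an even $N$ and $\ell\ge1$ with $8\ell^2\le N$ and $D^{N/2-1}\ge\max\{\sqrt N,4\ell^2\}$. W.h.p., any two vertices at Euclidean distance at most $\ell$ have graph distance at most $N$. Moreover, for every $A\subseteq V$ of Euclidean diameter at most $\ell$ and every $f$,*
$$d\operatorname{Var}_A(f)\le e^{k/N}\mathcal E_{A^*}(f).$$
*Here $A^*$ consists of the vertices within both graph distance $N/2$ and Euclidean distance $\sqrt N$ of $A$.*

*Proof.* Take the root $\xi_0\sim N(0,\ell^2)$. Given $\xi_0$, let $\xi_0,\dots,\xi_N$ be a standard bridge ending at $\xi_N=0$, and put $I=\{0,\dots,N-1\}$. Each step has variance $1-1/N+\ell^2/N^2<1$, and $\mathbf E\xi_j^2\le\ell^2+N/4<N$.

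Let $S\subseteq I$ have least element $j\le N/2-1$ and size $s\ge2$. We have $\mathbf E\xi_j^2=(1-j/N)^2\ell^2+j(1-j/N)$. Conditioning on $\xi_j$ and using (8) gives
$$e^{H(S)-H(I_0)}\ge D^{s-1}\Big(1+\frac j{2\ell^2}\Big)\frac{N-j-s+1}N .$$
The right side is log-concave on the trapezoid $0\le j\le N/2-1$, $2\le s\le N-j$. At its four corners it is at least
$$D(1-1/N),\qquad\frac{DN}{8\ell^2},\qquad\frac{D^{N-1}}N,\qquad\frac{D^{N/2}}{4\ell^2},$$
and the last three are at least $D$. For small $\delta$, Lemma 5.1 gives
$$\|\psi\|_S\le d^{-1}e^{0.6k/N}.\tag{9}$$
This is exponentially small, because $\ln D\ge\ln N/(N-2)>2/N$.

Fix a maximal $2$-separated subset of $\mathcal M$, which has at most $n$ points. Given $A$, use the chart at one of these points within distance $2$ of $A$. For distinct $y,z\in A$, put the origin at $z$ and the root at $y$. By Lemma 5.1 a), every tuple of vertices with $\psi>0$ is a path of length $N$ from $y$ to $z$ inside $A^*$. The weight $\psi$ is invariant under reversal of the path.

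By (9) and Lemma 3.2, w.h.p. the following hold in all these charts.

- For every pair $y,z$ as above, the paths from $y$ to $z$ have total weight at least $c$.
- For every $z$, every edge and every position among the first $N/2$ steps, the paths to $z$ that use this edge at this position have total weight at most $d^{-1}e^{0.7k/N}$. This total includes all starting points $y$.

Now write $\operatorname{Var}_A(f)=\frac1{2|A|}\sum_{y,z\in A}(f(y)-f(z))^2$. Apply Cauchy–Schwarz along each path, and treat the second halves by reversal. The sum over $z$ cancels the factor $1/|A|$, leaving
$$\operatorname{Var}_A(f)\le CN^2d^{-1}e^{0.7k/N}\mathcal E_{A^*}(f).$$
For large $k$ this proves the claim. ∎

### 5.3 Radii $r\ge2$

Assume $D>D_\lambda$. In this subsection we need only $D^m\ge m^{0.49}$, which follows from (1).

**The range $2\le r\le m/72$.** Put $\ell=2r+2$, $N=2(mr-r-1)$ and $A=B_{SP}(x,r+1)$. Then $8\ell^2\le72r^2\le mr\le N$ and $D^{N/2-1}\ge m^{0.48r}$. So Lemma 5.2 applies for large $m$, and $A^*\subseteq B_{SP}(x,mr)$.

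By Lemma 3.1 and (4), at least $cd$ vertices are outward steps from each $y\in B_{SP}(x,r)$. Each vertex is an outward step from at most $Cde^{-k/N}$ such $y$. Summing over these steps gives
$$d\operatorname{Var}_{B_{SP}(x,r)}(f)\le C\mathcal E_A(f)+Ce^{-k/N}d\operatorname{Var}_A(f)\le C\mathcal E_{B_{SP}(x,mr)}(f).$$

**The range $m/72<r\le c_0\tau$.** Apply Lemma 5.2 with $N=6m$ and $\ell^2=N/8$. We first prove the rough bound
$$d\operatorname{Var}_{V(x,R)}(f)\le200^kR^2\,\mathcal E_{V(x,7R)}(f)\qquad(\ell\le R\le c\tau).\tag{10}$$
By (4) for balls centered on a maximal $\ell/8$-separated set, w.h.p. all $q\in\mathcal M$ satisfy
$$|V(q,\ell/4)|\ge n_-:=d(\ell/9)^k,\qquad|V(q,\ell/2)|\le n_+:=d\ell^k.$$
Let $F(q)$ be the mean of $f$ on $V(q,\ell/2)$, and put $W(q)=\operatorname{Var}_{V(q,\ell/2)}(f)$. Lemma 5.2 gives $d\,W(q)\le e^{k/N}\mathcal E_{V(q,4\ell)}(f)$. Hence
$$J:=\int_{B(x,3R)}W\,\mathrm d\mathsf v\le2d^{-1}e^{k/N}(4\ell)^k\,\mathcal E_{V(x,7R)}(f).$$
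If $|q-q'|\le\ell/4$, the two averaging sets share at least $n_-$ vertices, so $(F(q)-F(q'))^2\le2(W(q)+W(q'))/n_-$. Lemma 4.1, with unit of length $\ell/4$, gives $t$ such that
$$\int_{B(x,2R)}(F-t)^2\,\mathrm d\mathsf v\le2^kR^2J/n_- .$$
Compare $f(y)$ with $F(q)$, integrate over $q\in B(y,\ell/2)$, and sum over $y\in V(x,R)$. This gives
$$\tfrac12(\ell/2)^k\operatorname{Var}_{V(x,R)}(f)\le2J+2n_+2^kR^2J/n_-\le C\,18^kR^2J .$$
Since $144e^{1/N}<200$, (10) follows.

Next we verify (5), with $R=r$, for $\nu=\sum_i(np(X_i))^{-1}\delta_{X_i}$. This measure has expectation $\mathsf v$ and atoms comparable to $1/d$. For large $m$ we have $e^{\beta/r}\le d^{1/4}$. Conditionally on the vertices $x,y$, the integral in (5) is thus a sum of independent terms bounded by $Cd^{-3/4}$, with total variance at most $Cd^{-1/2}$. By Bernstein's inequality, w.h.p. it differs from the integral in Lemma 4.2 by $O(d^{-1/4}\sqrt{\ln n})$, uniformly in $x,y,r$. This error is exponentially small, whereas $\min\{1,k/Q\}\ge\tau^{-2}=e^{-o(k)}$. Similarly, $\nu(B(y,1))\le2$.

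Take $\Lambda=4\cdot200^{32}$, and let $c_0$ be small in terms of $\Lambda$. Then
$$\eta(e^{\beta/r}-1)^2\le(4/\Lambda)^{2\beta}r^{-2}=200^{-k}r^{-2}.$$
Lemma 4.3, followed by (10) with $R=2\Lambda r$, gives
$$d\operatorname{Var}_{V(x,r)}(f)\le C(1+r^2/k)\,\mathcal E_{V(x,14\Lambda r)}(f).$$

Finally, join $x$ to any vertex of $V(x,14\Lambda r)$ by a curve of length at most $15\Lambda r$. Cut it into pieces of length at most $\ell/2$, and choose a vertex within $\ell/4$ of each cut point. By Lemma 5.2, the graph distance between the ends is at most $6m\lceil30\Lambda r/\ell\rceil$. For large $m$ this is at most $mr$, which completes the proof for $r\ge2$.

### 5.4 Radius one

Here the exact value of $D_\lambda$ matters. Our template consists of two cycles of length $L+2=2m+1$ through the origin that share two edges:
$$0,\ a,\ b,\ \xi_{L-1},\dots,\xi_3,\ \xi_2,\ \xi_1,\ 0\qquad\text{and}\qquad0,\ a',\ b',\ \xi'_{L-1},\dots,\xi'_3,\ \xi_2,\ \xi_1,\ 0 .$$
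Thus $0$ and $\xi_2$ are joined by one arm of length $2$ and two *long arms* of length $L$. The roots are $a$ and $a'$. We write $\xi_L=b$, $\xi'_L=b'$ and $\xi'_2=\xi_2$, and put
$$\theta=\frac{L-2}{L(L-1)},\qquad\sigma^2=1+\theta,\qquad\alpha=\frac{\ln L}{L-1}=\ln(\sigma^2D_\lambda).$$

Let $a,\ b-a,\ a',\ b'-a'$ be independent standard Gaussians. Set
$$(\xi_1,\ \xi_2-\xi_1)=\frac{b+b'}L(1,1)+\zeta .$$
Here $\zeta$ is an independent centered Gaussian vector whose covariance has eigenvalue $\sigma^2$ in direction $(1,-1)$ and $1-\theta-8/L^2$ in direction $(1,1)$. Given these six variables, join $\xi_2$ to $b$ and to $b'$ by independent bridges of the walk with step variance $\sigma^2$.

Since $1-\theta-4/L^2=\sigma^2(1-2/L)$, the sequence $0,\xi_1,\dots,\xi_L$ is itself such a bridge conditionally on $(a,b)$. Unconditionally, its steps have variance $1$ and pairwise covariance $-\theta$. The same holds for the second cycle.

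**Lemma 5.3.** *Let $D>D_\lambda$. Then $H(S)>H(I_0)=2\ln D$ whenever $|S|\ge3$. The same holds for $S=\{\xi_j,\xi_{j+1}\}$ and $S=\{\xi'_j,\xi'_{j+1}\}$ with $2\le j\le L-1$.*

We prove the lemma at the end of this subsection.

*Proof of Theorem 2.3 i) for $r=1$.* Multiply the conditional covariance of the template given $(a,b,a',b')$ by a factor slightly below $1$. The strict inequalities of Lemma 5.3 persist. All edges except $0a,ab,0a',a'b'$ now have variance below $1$.

In $\psi$, restrict the roots to the unit ball. Also replace the Gaussian factors of $b-a$ and $b'-a'$ by the uniform density on the ball of radius $1-1/k$. On typical configurations this increases $\psi$ by at most a factor $e^{O(\delta)k}$, so Lemma 5.1 remains valid. For small $\delta$, the norms $\|\psi\|_S$ are exponentially small for all sets $S$ in Lemma 5.3. Moreover,
$$\|\psi\|_{\{a,b\}},\ \|\psi\|_{\{a',b'\}}\le C,$$
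because the uniform density is at most $4/d$ with respect to $\rho$, and the other root ranges over a set of $\rho$-measure $(1+o(1))d$.

Use the chart at a vertex $x$. Call two distinct neighbors $a,a'$ of $x$ *compatible* if $|\langle\pi_xa,\pi_xa'\rangle|\le\delta$. They are then admissible roots. Each extension of them by vertices with $\psi>0$ forms two cycles of length $2m+1$ through $x$, and so lies in $B_{SP}(x,m)$. It contains the path
$$a,\ b,\ \xi_{L-1},\dots,\xi_2,\dots,\xi'_{L-1},\ b',\ a'.$$
By Lemma 3.2, w.h.p. for all $x$, every compatible pair has extensions of total weight at least $c$. Every edge carries total weight at most $C$ at each position of this path. Cauchy–Schwarz gives
$$\sum_{a,a'\text{ compatible}}(f(a)-f(a'))^2\le C\mathcal E_{B_{SP}(x,m)}(f).$$
By the cap bound and (4), each neighbor of $x$ is compatible with all but $o(d)$ others. Any two neighbors thus have at least $cd$ common compatible partners. Averaging over these partners extends the last bound to the sum over all pairs of neighbors. Pairs involving $x$ are edges, so
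$$d\operatorname{Var}_{B_{SP}(x,1)}(f)\le C\sum_{y,z\in B_{SP}(x,1)}(f(y)-f(z))^2\le C\mathcal E_{B_{SP}(x,m)}(f).\qquad∎$$

*Proof of Lemma 5.3.* For the listed pairs, $\det\Sigma_S=j(1+\theta)(1-j\theta)$. This is concave in $j$, and at both $j=2$ and $j=L-1$ it tends to $2$ as $L\to\infty$. Hence it exceeds $1$.

For $|S|\ge3$ it suffices to show that
$$\Delta(S):=(|S|-2)\ln D_\lambda+\ln\det\Sigma_S\ge0 .$$
All implied constants in the rest of this proof are absolute.

*Step 1: the two cycles and their union.* The $L+1$ variables of one cycle have determinant $\sigma^{2(L-1)}/L=D_\lambda^{-(L-1)}$, so $\Delta=0$. Let $P$ be the conditional determinant of the bridge from $\xi_2$ to $b$. The determinant of one cycle also equals $\sigma^2(1-\theta-4/L^2)P$, while $\det\Sigma=\sigma^2(1-\theta-8/L^2)P^2$. Since $|I|=2L$ and $\theta\sim1/L$,
$$e^{\Delta(I)}=\frac{1-\theta-8/L^2}{(1+\theta)(1-\theta-4/L^2)^2}=\frac{1-O(L^{-4})}{1-\theta^2}>1 .$$

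*Step 2: comparison with the free field.* Let $\Gamma$ be the covariance obtained from independent standard Gaussian edge increments, conditioned to sum to zero around both cycles. The six increments along $0a,\ ab,\ 0a',\ a'b',\ 0\xi_1,\ \xi_1\xi_2$ have covariance $\mathrm{Id}+O(1/L)$ under both $\Sigma$ and $\sigma^2\Gamma$. Given these increments, the two laws agree. Thus $\Sigma-\sigma^2\Gamma$ has rank at most $6$, and $\Sigma\ge(1-O(1/L))\sigma^2\Gamma$ as quadratic forms. Both properties pass to principal submatrices, so
$$\Delta(S)\ge(|S|-2)\alpha+\ln\det\Gamma_S-O(1/L).$$

Let $S$ contain $s$ and $s'$ interior vertices of the two long arms, and $i$ of the vertices $\xi_1,\xi_2$. Call a long arm *full* if $S$ contains all its $L-1$ interior vertices. Under $\Gamma$, the variable $\xi_2$ has variance $2L/(L+4)$, and given $\xi_2$ the three arms are independent bridges. We claim that
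$$\det\Gamma_S\ge\chi\,\frac L{L+4}\Big(1-\frac sL\Big)\Big(1-\frac{s'}L\Big),$$
where $\chi=2$ if some long arm is full and $i<2$, and $\chi=1$ otherwise.

If $\xi_2\in S$, this follows from (8), since $\xi_1$ contributes a factor $\frac12$ when it is present. If $\xi_2\notin S$, multiply the bound for $S\cup\{\xi_2\}$ by the reciprocal of the conditional variance of $\xi_2$ given $S$. This reciprocal is the sum, over the three arms, of the inverse distance from $\xi_2$ to $S\cup\{0\}$. The short arm contributes $1$ if $\xi_1\in S$ and $\frac12$ otherwise, and a full arm contributes $1$. This proves the claim.

*Step 3: the remaining sets.* With $\phi(s)=s\alpha+\ln(1-s/L)$, we have obtained
$$\Delta(S)\ge\phi(s)+\phi(s')+(i-2)\alpha+\ln\chi-O(1/L).$$
The function $\phi$ is concave, vanishes at $0$ and $L-1$, and satisfies $\phi(L-2)=\ln2-\alpha$. Hence $\phi\ge0$ on $[0,L-1]$, and $\phi(s)\ge\min\{s,3\}\alpha-O(1/L)$ for $s\le L-2$. There are three cases not covered by Step 1.

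- If no long arm is full, then $s+s'+i\ge3$ gives $\Delta(S)\ge\alpha-O(1/L)$.
- If some long arm is full and $i<2$, then $\Delta(S)\ge\ln2-2\alpha-O(1/L)$.
- If $i=2$, one long arm is full and the other is neither full nor empty, then $\Delta(S)\ge\alpha-O(1/L)$.

All three bounds are positive for large $L$, because $\alpha\to0$ and $L\alpha\to\infty$. ∎

### 5.5 Proof of Theorem 2.3 ii)

Let $D<D_\lambda$ and $x=X_1$, and work in the chart at $x$. We first count short paths, and then construct a set with small edge boundary.

Consider paths with $j\ge2$ edges between two fixed points whose projections have squared distance at least $s$, where $s\le2$. The squared lengths of the projected steps sum to at most $j$. Subtracting the linear interpolation between the endpoints confines the interior vertices to an ellipsoid of Lebesgue volume
$$\omega_{k(j-1)}\,(j-s/j)^{k(j-1)/2}\,j^{-k/2}.$$
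Here we used that the Dirichlet Laplacian of a path with $j$ edges has determinant $j$. By Stirling's formula, the expected number of such paths is at most
$$\Big(\frac D{D(j,s)}\Big)^{k(j-1)/2}e^{o(k)},\qquad D(j,s):=\frac{j(j-1)}{j^2-s}\,j^{1/(j-1)}.\tag{11}$$

We have $D(L,2)=D_\lambda$. The function $\ln D(j,1)=\frac{\ln j}{j-1}-\ln(1+\frac1j)$ is positive, tends to zero, and has derivative asymptotic to $-j^{-2}\ln j$. Also $\ln D(L,2)=\ln D(L,1)+O(L^{-2})$. For large $L$ it follows that
$$D(j,2)\ge D(j,1)\ge D(L-1,1)>D_\lambda\qquad(2\le j\le L-1).\tag{12}$$

Given a path $x\sim a\sim b$ with $b\ne x$, call $b$ *bad for $a$* if

1. some path of length at most $L$ joins $b$ to $x$ and avoids $a$, or
2. the edge $ab$ lies on a cycle of length at most $L$.

Otherwise call $b$ *good*. If the cycle in 2 contains $x$, then 1 holds, so only cycles avoiding $x$ need to be counted.

For fixed $\delta>0$, the expected number of paths $x\sim a\sim b$ with $|\pi_xb|^2<2-\delta$ or $|\pi_xb-\pi_xa|^2<1-\delta$ is at most $d^2e^{-ck}$. If $\delta$ is small, (11) and (12) show that for any other such path, $b$ is bad with conditional probability at most $e^{-ck}$. Markov's inequality and $\deg(x)\asymp d$ now show that, w.h.p., some neighbor $a$ of $x$ has at most $de^{-c'k}$ bad neighbors, for some $c'>0$.

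Fix this $a$. Let $U$ consist of $a$ and all vertices that can be reached from a good neighbor of $a$ in at most $m-2$ steps avoiding $a$. By the definition of a good neighbor, $U\cap B_{SP}(x,1)=\{a\}$.

We claim that no vertex $y\in U\setminus\{a\}$ has a neighbor $z\in B_{SP}(x,m)\setminus U$. Suppose otherwise. Let $y$ be reached from the good vertex $b$, and take a shortest path from $x$ to $z$.

- If this path avoids $a$, then $b$ is joined to $x$, avoiding $a$, in at most $(m-2)+1+m=L$ steps.
- If it passes through $a$, it begins with $x,a,b'$. Here $b'\ne b$, since $z\notin U$. Then $b$ is joined to $b'$, avoiding $a$, in at most $2m-3$ steps. So $ab$ lies on a cycle of length at most $L$.

In both cases $b$ is bad, a contradiction.

Thus the only edges of $B_{SP}(x,m)$ that leave $U$ join $a$ to $x$ or to a bad neighbor. For $f=\mathbf 1_U$, the energy is at most $2(1+de^{-c'k})$. The left side of the LPI is at least $\frac12\min\{\deg(a),\deg(x)\}\ge cd$. Since $d$ grows exponentially in $k$, so does the ratio. ∎
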